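# The sample complexity of multi-label classification with macro-at-$k$ metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Macro-at-$k$ metrics give the same weight to each of $m$ labels, although in extreme classification most labels have very few positive examples. We determine how much data is needed, in the minimax sense, to optimize these metrics over a class of $2^d$ classifiers. Let $\pi_j$ be a lower bound on the prior of label $j$. For every regular measure of precision and recall, concave or not, the regret on $n$ examples can tend to zero if and only if $n\pi_j\log(1+m/d)\to\infty$ for almost all labels. For the $F$-measures, the Jaccard index and recall, with tail priors of order $p$, the sample complexity is
$$\Theta\!\left(\frac1p\left[\frac{d}{m\varepsilon^2}+\frac{\log^2(1/\varepsilon)}{\log(1/\varepsilon)+\log(1+m/d)}\right]\right).$$
In particular, macro-$F_1$ can be optimized consistently from a sample in which almost no label ever occurs. Maximizing the empirical macro-$F_1$ is inconsistent at any constant number of examples per label, even with two candidates. For concave metrics, a debiased Frank–Wolfe algorithm reaches the threshold with a constant number of linear optimization steps.

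## 1 Introduction

Recommendation, tagging and advertising systems choose a few labels for each instance out of a very large set, most of which is rare. Macro-at-$k$ metrics are designed to make this long tail count. The classifier predicts exactly $k$ labels per instance, a binary measure such as $F_1$ is computed for every label, and the results are averaged.

Schultheis et al. (2024) developed a population-level theory of these metrics. They characterized the optimal classifier and gave a Frank–Wolfe algorithm that is consistent for concave, smooth metrics, provided the label probabilities are estimated consistently. With $m$ labels and $n$ examples, the sampling term of their regret bound is $\tilde O(m^2\sqrt{m/n})$. The guarantee therefore concerns samples in which every label is well represented. On their largest benchmark most labels have fewer than ten positive examples, and there the algorithm sometimes loses to simple reweighting by label frequency. They attribute this to inaccurate estimates of the label probabilities and confusion matrices.

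This leaves open whether the metrics can be optimized in the regime for which they were introduced. There is reason for doubt. A confusion matrix based on a few examples gives a biased value of any nonlinear measure, and averaging over labels removes variance but not bias.

We answer the question in the agnostic setting. The learner competes with the best of $2^d$ given classifiers, and nothing is assumed about the accuracy of a probability model. We show that the effective number of examples of a label with prior $p_j$ is $np_j\log(1+m/d)$: consistent learning is possible exactly when this quantity diverges for almost all labels. The result holds for every profile of label frequencies, for arbitrary dependence between the labels of an instance, and for non-concave measures. For the $F$-measures, the Jaccard index and recall, we determine the sample complexity up to a constant factor, simultaneously in $m$, $d$, the tail prior and the accuracy.

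For example, let all priors be of order $1/m$ and let $d\le m^{0.99}$. Then $m/\sqrt{\log m}$ examples suffice for vanishing regret, although they contain only a vanishing fraction of the labels.

The general upper bound converts the counts of a confusion matrix exactly into Gaussian observations and removes most of the noise by deconvolution. The lower bounds hold for all learners, including those that return randomized classifiers outside the given class.

## 2 Related work

Consistency for complex metrics has been studied in multi-class classification (Narasimhan et al., 2015) and in multi-label classification without a budget (Koyejo et al., 2015; Kotłowski and Dembczyński, 2017). Budgeted predictions were considered on a fixed test set by Schultheis et al. (2023) and at the population level by Schultheis et al. (2024). Later work gives an online algorithm for concave, smooth metrics (Kotłowski et al., 2024) and surrogate losses with guarantees relative to a hypothesis class (Mohri and Zhong, 2026). Chzhen (2019) found minimax rates for the binary $F$-measure. Lipton et al. (2014) discussed the sensitivity of macro-$F_1$ to rare labels. To our knowledge, none of this work gives vanishing regret with a bounded number of examples per label.

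The logarithmic gain is related to the estimation of symmetric properties of discrete distributions (Valiant and Valiant, 2011; Jiao et al., 2015; Han et al., 2018). The underlying pairing of polynomial approximation with moment matching goes back to Lepski et al. (1999) and Cai and Low (2011).

Two papers are especially close. Wu and Yang (2019) estimate the support size using Chebyshev polynomials. We use their weights in Theorem 5.3 and their approach to comparing Poisson mixtures in Appendix C. Ma et al. (2021) apply such weights to off-policy evaluation in bandits, which includes estimating the macro-recall of one fixed multi-class classifier. Zeng et al. (2024) prove related lower bounds for treatment effects.

These results concern the estimation of a single number. Our problem also involves general measures, dependent labels and the size of the class. Moreover, estimation lower bounds do not carry over to a learner, which may leave the class and adapt to the labels it has seen.

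## 3 Problem statement

Let $(x,y)\sim\mathbb P$, where $y\in\{0,1\}^m$ has at most $s$ ones. Write $\eta_j(x)=\mathbb P(y_j=1\mid x)$ and $p_j=\mathbb P(y_j=1)$. A randomized classifier with budget $k$ is a map $h$ into $\{v\in[0,1]^m:\|v\|_1=k\}$. It predicts a set of $k$ labels with marginals $h(x)$. We put $\kappa=k+s$ and regard $k$ and $s$ as fixed.

For label $j$, define
$$\mathrm{tp}_j=\mathbb E[y_jh_j(x)],\qquad \mathrm{fp}_j=\mathbb E[(1-y_j)h_j(x)],\qquad \mathrm{fn}_j=p_j-\mathrm{tp}_j .$$
Its precision is $P_j=\mathrm{tp}_j/(\mathrm{tp}_j+\mathrm{fp}_j)$ and its recall is $R_j=\mathrm{tp}_j/p_j$, with $0/0=0$ throughout. The macro-at-$k$ metric of a binary measure $\psi$ is
$$\Psi(h)=\frac1m\sum_{j=1}^m\psi(\mathrm{tp}_j,\mathrm{fp}_j,\mathrm{fn}_j).$$

**Definition 3.1 (Regular measure).** A measure is *regular* if $\psi=\Phi(P,R)$, where $\Phi:[0,1]^2\to[0,1]$ is continuous and nondecreasing in each argument, $\Phi(\cdot,0)=0$, and $\Phi(P,\cdot)$ has a positive derivative on $(0,1)$ for every $P>0$.

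Examples are $\sqrt{PR}$, $\sqrt R$ and the *Tversky measures*
$$\psi=\frac{\mathrm{tp}}{\mathrm{tp}+\alpha\,\mathrm{fp}+\beta\,\mathrm{fn}},\qquad \alpha\in[0,1],\ \beta\in(0,1].\tag{1}$$
The latter include recall ($\alpha=0$, $\beta=1$), the Jaccard index ($\alpha=\beta=1$) and all $F$-measures ($\alpha+\beta=1$).

The average false positive rate of any classifier is at most $2\kappa/m$, since $\sum_j\mathrm{fp}_j\le k$ and at most $2s$ priors exceed $1/2$. Hence the macro-averages of balanced accuracy and G-mean are within $2\kappa/m$ of those of $(1+R)/2$ and $\sqrt R$. Theorems 4.1 and 5.4 therefore cover them too.

A *profile* is a vector $\pi\in(0,1)^m$ with $\sum_j\pi_j\le1/2$. Let $\mathcal P(\pi)$ be the set of distributions as above with $p_j\ge\pi_j$ for all $j$. The *regret* of $\hat h$ relative to a class $\mathcal H$ is $\sup_{h\in\mathcal H}\Psi(h)-\Psi(\hat h)$. For an integer $d\ge1$, the minimax regret is
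$$\mathcal R_n=\sup_{|\mathcal H|\le2^d}\ \inf_{\hat h}\ \sup_{\mathbb P\in\mathcal P(\pi)}\mathbb E\Big[\max_{h\in\mathcal H}\Psi(h)-\Psi(\hat h)\Big].$$
Here $\hat h$ is any budgeted classifier computed from $n$ i.i.d. examples, and the first supremum also ranges over instance spaces. We write
$$\ell=\log(1+m/d).$$
The letters $c,C$ denote positive constants that may depend on $k$, $s$ and the measure.

## 4 The optimal sample complexity

The first main result locates the threshold of consistency.

**Theorem 4.1.** *Fix a regular measure. Along any sequence of problems $(m,n,d,\pi)$ with $m\to\infty$, we have $\mathcal R_n\to0$ if and only if*
$$\frac1m\sum_{j=1}^m\exp\big(-n\pi_j\log(1+m/d)\big)\to0.\tag{2}$$

Condition (2) says that, for every fixed $K$, only $o(m)$ labels have $n\pi_j\ell\le K$.

*Proof (sketch, full proof in Appendix D).* If $m/d\to\infty$, sufficiency follows from Theorem 5.2 below. If $m/d$ is bounded, the empirical metric is accurate enough.

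For necessity, we arrange the labels in pairs of blocks that compete for the budget. It is better to predict the rarer block. A hidden bit, shared by many pairs, determines which block is better on average. We choose the distribution of the priors so that its first $O(\ell)$ moments do not depend on this bit. We also make the two blocks nearly equally frequent, so that adapting to the counts of an individual pair gains too little to make up for the unknown bit. The case $d\ge m$ uses a separate construction. ∎

For Tversky measures we obtain the full dependence on the accuracy. Let $n^\star(\varepsilon)$ be the least $n$ with $\mathcal R_n\le\varepsilon$.

**Theorem 4.2.** *Fix a measure (1) and $K\ge1$. Suppose that $\pi_j\ge p$ for all labels and $\pi_j\le Kp$ for at least half of them. For all $m\ge m_0$, $d\ge1$ and $0<\varepsilon\le\varepsilon_0$,*
$$n^\star(\varepsilon)=\Theta\!\left(\frac1p\left[\frac{d}{m\varepsilon^2}+\frac{\log^2(1/\varepsilon)}{\log(1/\varepsilon)+\log(1+m/d)}\right]\right).\tag{3}$$
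*The implied constants, $m_0$ and $\varepsilon_0$ depend only on $k,s,\alpha,\beta,K$.*

The proof is also in Appendix D. The assumption covers uniform profiles and all Zipf profiles $\pi_j\propto j^{-a}$, with $K=2^a$. The lower bounds use distributions with exactly one label per instance, so both theorems also hold for multi-class classification.

The first term of (3) is the cost of choosing among $2^d$ classifiers. The second is the cost of not knowing the priors. The usual empirical metric does not attain this rate.

**Proposition 4.3.** *Let $k=s=1$, let $\lambda\ge1$ be an integer, and put $\pi_j=1/(201m)$ and $n=\lambda/\pi_j$. For odd $m\to\infty$, there are distributions in $\mathcal P(\pi)$ and pairs of classifiers for which the maximizer of the empirical macro-$F_1$ has expected regret at least $1/(1600\lambda)-o(1)$.*

The proof is in Appendix F. In the same setting, Theorem 5.3 and Lemma C.3 give $\mathcal R_n=\exp(-\Theta(\sqrt{\log m}))$.

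## 5 Consistent algorithms

We describe the algorithms for a *Poisson sample of rate $n$*, which consists of $\mathrm{Poi}(n)$ i.i.d. examples. It can be drawn from $2n$ examples except with probability at most $e^{-n/3}$.

For a fixed classifier, let $N_j(h)$ be the vector of true positive, false positive and false negative counts of label $j$. Its entries are independent Poisson variables with means $n(\mathrm{tp}_j,\mathrm{fp}_j,\mathrm{fn}_j)$.

**Algorithm 1: Debiased selection**

*Require:* a sample, a class $\mathcal H$, a score function $g$.

1. For each $h\in\mathcal H$, draw its predictions on the sample and compute $N_1(h),\dots,N_m(h)$.
2. Set $\hat\Psi(h)=\frac1m\sum_jg(N_j(h))$.
3. Return a maximizer of $\hat\Psi$.

Once $g$ is tabulated and the predictions are drawn, each candidate takes $O(n\kappa+m)$ time. The empirical metric corresponds to $g=\psi$. The next lemma gives a score whose bias behaves as if the sample were $L$ times larger.

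**Lemma 5.1.** *For every regular measure there is a nonincreasing $b_\psi:(0,\infty)\to[0,1]$, tending to zero at infinity, with the following property. For every $L>0$ there is a function $g_L$ with $|g_L|\le e^{3L/2}$ such that*
$$|\mathbb Eg_L(N)-\psi(\mu_1,\mu_2,\mu_3)|\le b_\psi\big(L(\mu_1+\mu_3)\big)$$
*whenever $N$ has independent entries $N_i\sim\mathrm{Poi}(\mu_i)$ and $\mu_1+\mu_3>0$.*

*Proof (sketch, full proof in Appendix B).* Given $N_i$, draw a complex number with uniform phase and squared modulus $\mathrm{Gamma}(N_i+1)$. The result is distributed exactly as a point of modulus $\sqrt{\mu_i}$ plus Gaussian noise of constant variance. A deconvolution kernel replaces this noise by noise of size $1/\sqrt L$. ∎

**Theorem 5.2.** *Let $|\mathcal H|\le2^d$, $m>\kappa d$ and $L=\frac16\log\frac m{\kappa d}$. For every regular measure, Algorithm 1 with score $g_L$ has expected regret at most*
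$$\frac2m\sum_{j=1}^mb_\psi(Lnp_j)+4\Big(\frac{\kappa d}m\Big)^{1/4}.$$

This algorithm needs no information about the priors.

For Tversky measures there is a simpler and sharper score. For each label, keep all true positives, keep each false positive with probability $\alpha$, and keep each false negative with probability $\beta$. Let $S$ be the number of examples kept and $A$ the number of true positives. We use the randomized score
$$g=w(S)\,A/S,\qquad w(0)=0.\tag{4}$$
The *plain weights* are $w(S)=\mathbb 1\{S>0\}$. For an integer $L\ge\lambda>0$, the *Chebyshev weights* are
$$w(S)=1-Q^{(S)}(0),\qquad Q(\mu)=\frac{T_L(1-(\mu-\lambda)/L)}{T_L(1+\lambda/L)},\tag{5}$$
where $T_L$ is the Chebyshev polynomial of degree $L$ and $Q^{(S)}$ is the $S$-th derivative.

**Theorem 5.3.** *Let $\psi$ be as in (1), let $|\mathcal H|\le2^d$, and suppose $\beta np_j\ge\lambda$ for all $j$. The expected regret of Algorithm 1 with score (4) is at most*
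$$2e^{-\lambda}+C\sqrt{\frac{\kappa d}{m\lambda}}\quad\text{(plain weights)},\qquad 4e^{-\sqrt{\lambda L}}+4\cdot7^L\sqrt{\frac{\kappa d}m}\quad\text{(Chebyshev weights)}.$$

The proofs, in Appendix B, bound $\mathbb E\max_h|\hat\Psi(h)-\Psi(h)|$. The same scores can therefore be used to evaluate a classifier on a test set. Since evaluation allows one to choose between two classifiers, its sample complexity is (3) with $d=1$.

Algorithm 1 searches over $\mathcal H$. For concave metrics, the search can be replaced by a few calls to a *linear oracle*, which maximizes $\sum_{i,j}c_{ij}h_j(x_i)$ over $\mathcal H$ for given real gains $c_{ij}$. Let $\psi=\varphi(R)$ be regular with $\varphi$ concave, as for recall and, asymptotically, the G-mean.

**Algorithm 2: Debiased Frank–Wolfe**

*Require:* a sample, weights $w$, a number of steps $T$, and a concave polynomial $\tilde\varphi\approx\varphi$ with $\tilde\varphi'(u)=\sum_{r<D}c_ru^r$.

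1. Split the sample at random into folds $0,\dots,D-1$.
2. If label $j$ has $S$ positive examples in fold $i$, let $\hat R^i_j(h)$ be $w(S)$ times the mean of $h_j$ on them.
3. Define
$$\hat G(f,h)=\frac1m\sum_j\hat R_j^0(h)\sum_{r<D}c_r\prod_{i=1}^r\hat R^i_j(f).$$
4. Take any $f^0\in\mathcal H$. For $t=0,\dots,T-1$, call the oracle to find $h\in\arg\max_{\mathcal H}\hat G(f^t,\cdot)$, and set $f^{t+1}=\frac t{t+2}f^t+\frac2{t+2}h$.
5. Return $f^T$.

**Theorem 5.4.** *Let $\mathcal H$ consist of at most $2^d$ deterministic classifiers. For every $\varepsilon>0$ there are $\tilde\varphi$ and $T$, depending only on $\varphi$ and $\varepsilon$, with the following property. Along every sequence satisfying (2) with $m\to\infty$, Algorithm 2 with suitable weights has expected regret at most $\varepsilon+o(1)$ relative to the convex hull of $\mathcal H$.*

The weights and the proof are given in Appendix E.

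## 6 Application to plug-in classifiers

Schultheis et al. (2024) tune rules of the form $\mathrm{top}_k(a\odot\hat\eta(x)+b)$, with a separate slope and intercept for each label. For a suitable $\hat\eta$, this family contains the classifiers of our lower bound with $d=m$ (see the remark after Lemma C.3). Without assumptions on $\hat\eta$, no algorithm can therefore compete with the whole family using a bounded number of examples per label.

One can, however, compete with all rules whose coefficients depend on the label only through its training frequency. These include the power-law, logarithmic and inverse-prior weights used in that paper.

**Corollary 6.1.** *Fix a regular measure and $c>0$. Let $\hat\eta$ and label counts $n_1,\dots,n_m$ come from a training set of size at most $m^{2-c}$. Let $\mathcal H$ contain the rules that select the $k$ largest values of $a(n_j)\hat\eta_j(x)+b(n_j)$, for arbitrary functions $a,b$, with ties broken by index. Suppose an independent tuning sample has rate $n\le m^2$ and*
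$$\frac1m\sum_je^{-np_j\log m}\to0.$$
*Then Algorithm 1 with score $g_L$, $L=\frac c{12}\log m$, has expected regret tending to zero as $m\to\infty$.*

The proof is in Appendix F. With priors of order $1/m$ and a constant number of examples per label, it is thus enough to hold out a vanishing fraction of the data.

## 7 Conclusions

We have determined when macro-at-$k$ metrics can be optimized as the number of labels grows, and found the sample complexity of the $F$-measures, the Jaccard index and recall. Accurate confusion matrices for individual labels are not needed, provided their bias is corrected before averaging.

The guarantees are relative to a class of classifiers, and give Bayes consistency only if that class approaches the Bayes utility. For non-concave measures we do not give a fast way to search a large class. We have not optimized the constants or tested the methods experimentally.

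## A Concentration over dependent labels

Call $X$ *$v$-sub-Gaussian* if $\mathbb Ee^{\theta(X-\mathbb EX)}\le e^{v\theta^2/2}$ for all $\theta$. If $|X|\le V$, this holds with $v=V^2$.

Following Gavinsky et al. (2015), call $X_1,\dots,X_m$ a *read-$\kappa$ family* if they are functions of finitely many independent random elements, each of which enters at most $\kappa$ of them. The inequality of Finner (1992) states that a nonnegative read-$\kappa$ family satisfies
$$\mathbb E\prod_jX_j\le\prod_j(\mathbb EX_j^\kappa)^{1/\kappa}.$$

**Lemma A.1.** *For each $h\in\mathcal H$, let $(X_j(h))_{j\le m}$ be a read-$\kappa$ family of $v$-sub-Gaussian variables. Then*
$$\mathbb E\max_h\Big|\frac1m\sum_j\big(X_j(h)-\mathbb EX_j(h)\big)\Big|\le\sqrt{\frac{2\kappa v\log(2|\mathcal H|)}m}.$$
*For $|\mathcal H|\le2^d$, this is at most $2\sqrt{\kappa vd/m}$.*

*Proof.* Finner's inequality applied to $e^{\theta(X_j-\mathbb EX_j)/m}$ shows that each average is $(\kappa v/m)$-sub-Gaussian. The usual bound on the expected maximum of sub-Gaussian variables finishes the proof. ∎

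The scores $g(N_j(h))$ form a read-$\kappa$ family. Indeed, the numbers of examples with each pair of true and predicted label sets are independent Poisson variables, and each affects at most $k+s$ labels. The randomization in (4) is independent across labels.

**Lemma A.2.** *Let $|g|\le V$ be deterministic. Let $\mathcal H$ be a class of deterministic classifiers with at most $\Pi(q)$ prediction patterns on any $q$ instances. Then, with $q\sim\mathrm{Poi}(2n)$,*
$$\mathbb E\sup_h|\hat\Psi(h)-\mathbb E\hat\Psi(h)|\le2V\sqrt{2\kappa\,\mathbb E\log(2\Pi(q))/m}.$$

*Proof.* The left side is at most $\mathbb E\sup_h|\hat\Psi(h)-\hat\Psi'(h)|$, where $\hat\Psi'$ uses an independent sample. Condition on the union of the two samples. Each example is then assigned to one of them by an independent fair coin. For each prediction pattern, the variables $g(N_j)-g(N'_j)$ have mean zero, are bounded by $2V$, and form a read-$\kappa$ family in the coins. Apply Lemma A.1 and Jensen's inequality. ∎

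## B Upper bounds

### B.1 Proof of Lemma 5.1

For $z\in\mathbb C^3=\mathbb R^6$, put $F(z)=\psi(|z_1|^2,|z_2|^2,|z_3|^2)$.

*Conversion to Gaussian noise.* Given $N$, draw independent $W_i\in\mathbb C$ with densities $|w|^{2N_i}e^{-|w|^2}/(\pi N_i!)$. The unconditional density of $W_i$ is
$$\frac{e^{-|w|^2-\mu_i}}{\pi}\sum_{r\ge0}\frac{(\mu_i|w|^2)^r}{(r!)^2}=\int_0^{2\pi}\frac1\pi\, e^{-|w-\sqrt{\mu_i}e^{\mathrm i\theta}|^2}\,\frac{d\theta}{2\pi},$$
because the average of $e^{2a\cos\theta}$ is $\sum_ra^{2r}/(r!)^2$. Thus $W$ has the law of $z+\Gamma$, where $z_i$ has modulus $\sqrt{\mu_i}$ and uniform phase, and $\Gamma\sim\mathcal N(0,I_6/2)$ is independent of $z$. Note that $F(z)=\psi(\mu)$ for all phases.

*Deconvolution.* We use a deconvolution kernel in the sense of Stefanski and Carroll (1990). Let $Z\in\mathbb R^6$ have independent coordinates with density proportional to $(\sin(u/4)/u)^4$. Let $K_L$ be the density of $Z/\sqrt L$. Its Fourier transform is supported in $[-\sqrt L,\sqrt L]^6$.

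Bernstein's inequality gives $\|\partial_if\|_1\le\sqrt L\|f\|_1$ for every integrable $f$ with spectrum in this cube. With $\Delta$ denoting the Laplacian, the series
$$D_L=\sum_{r\ge0}\frac{(-\Delta/4)^rK_L}{r!}$$
therefore converges in $L^1$, and $\|D_L\|_1\le e^{3L/2}$. Its Fourier transform is $e^{|\omega|^2/4}\hat K_L(\omega)$. Hence the convolution of $D_L$ with the density of $\Gamma$ is $K_L$.

Define $g_L(N)=\mathbb E[(F*D_L)(W)\mid N]$. Then $|g_L|\le e^{3L/2}$ and
$$\mathbb Eg_L(N)=\mathbb E(F*K_L)(z)=\mathbb EF(z+Z/\sqrt L).\tag{6}$$

*Bias.* Let
$$\Omega(\rho)=\sup\{|F(z+w)-F(z)|:\ |w|\le\rho\,|(z_1,z_3)|\}.$$
We claim that $\Omega(\rho)\to0$ as $\rho\to0$. By scale invariance, assume $|(z_1,z_3)|=1$, and let $\rho<1$. We have $\sqrt R=|z_1|/|(z_1,z_3)|$ and $\sqrt P=|z_1|/|(z_1,z_2)|$.

The inequality $\big|u/|u|-v/|v|\big|\le2|u-v|/|u|$ shows that $\sqrt R$ changes by at most $2\rho$. If $|z_1|\ge\sqrt\rho$, it also shows that $\sqrt P$ changes by at most $2\sqrt\rho$. Otherwise both recalls are at most $9\rho$. Uniform continuity of $\Phi$ and $\Phi(\cdot,0)=0$ prove the claim.

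By (6) and dominated convergence, $b_\psi(u)=\mathbb E\,\Omega(|Z|/\sqrt u)$ has the required properties. ∎

### B.2 Proof of Theorem 5.2

The regret is at most $2\max_h|\hat\Psi(h)-\Psi(h)|$. By Lemma 5.1, the bias of every $\hat\Psi(h)$ is at most $m^{-1}\sum_jb_\psi(Lnp_j)$. By Lemma A.1, the expected maximal deviation from the mean is at most $2e^{3L/2}\sqrt{\kappa d/m}=2(\kappa d/m)^{1/4}$. ∎

### B.3 Proof of Theorem 5.3

Fix a label and a classifier. Then $S\sim\mathrm{Poi}(\mu)$ with
$$\mu=n(\mathrm{tp}+\alpha\,\mathrm{fp}+\beta\,\mathrm{fn})\ge\beta np_j\ge\lambda.$$
Given $S$, we have $A\sim\mathrm{Bin}(S,\psi)$. Hence
$$\mathbb E[w(S)A/S]=\psi\,\mathbb Ew(S).\tag{7}$$

*Plain weights.* By (7), the bias is at most $e^{-\lambda}$. For $0\le u\le1$, Hoeffding's inequality gives
$$\mathbb P(|A/S-\psi|\ge u)\le2\,\mathbb Ee^{-2Su^2}=2e^{-\mu(1-e^{-2u^2})}\le2e^{-\mu u^2/2}.$$
For $u>1$ the probability is zero. Consequently,
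$$\mathbb E|A/S-\psi|\le C/\sqrt\mu,\quad\text{and both }A/S\text{ and }|A/S-\psi|\text{ are }(C/\mu)\text{-sub-Gaussian}.\tag{8}$$
Lemma A.1 gives the first bound.

*Chebyshev weights.* Taylor's formula gives $\mathbb Ew(S)=1-e^{-\mu}Q(\mu)$. Write $\mu=\lambda+2Ly$ with $y\ge0$. For $y\le1$ we have $|T_L(1-2y)|\le1$. For $y>1$ we have $|T_L(1-2y)|\le(4y)^L\le e^{2Ly}\le e^\mu$. Also, with $u=\lambda/L\le1$,
$$T_L(1+u)\ge\tfrac12\big(1+u+\sqrt{2u}\big)^L\ge\tfrac12e^{L\sqrt u}.$$
Therefore
$$|\mathbb Ew(S)-1|\le2e^{-\sqrt{\lambda L}}\qquad\text{for all }\mu\ge\lambda.\tag{9}$$

All roots of $Q$ are positive, so its coefficients alternate in sign. Thus
$$\sum_{r\le L}|Q^{(r)}(0)|\frac{L^r}{r!}=Q(-L)\le T_L(3)\le6^L.$$
Since $L^r/r!\ge1$ for $r\le L$, we get $|w|\le1+6^L\le7^L$. The second bound follows from (7), (9) and Lemma A.1. ∎

## C Lower bounds

Throughout this section, fix $\gamma\in(0,1/2]$. Suppose that $p\le1/m$ and that at least $\gamma m$ labels have $\pi_j\le p$. Constants may depend on $\gamma$, and $m$ is sufficiently large.

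Both constructions form $M$ disjoint *cells* from these labels. Cell $c$ consists of two blocks $A_c,B_c$ of $k$ labels each. All other labels are called *outer*. Every example has exactly one label. We repeatedly use the bound $P_j\le\sup_x\eta_j(x)$.

For a Tversky measure and $P>0$,
$$\Phi(P,R)=\frac R{\beta+\theta R},\qquad\theta=1-\beta+\alpha(1/P-1)\ge0.\tag{10}$$
This is concave and $(1/\beta)$-Lipschitz in $R$. For $P\ge1/(2k)$, its first derivative is at least $\beta/(4k^2)$ and its second derivative is bounded.

### C.1 The cost of the class size

The argument follows Assouad's method.

**Lemma C.1.** *For a regular measure and every $K$, there is $c_K>0$ such that $npm/d\le K$ implies $\mathcal R_n\ge c_K$. For a Tversky measure,*
$$\mathcal R_n\ge c\min\Big\{1,\sqrt{d/(npm)}\Big\}.$$

*Proof.* Let $M=\lfloor\gamma m/(4k)\rfloor$, $\delta\in(0,1]$ and $\tau\in\{\pm1\}^d$. Introduce instances $(c,i,\zeta)$ for $c\le M$, $i\le d$ and $\zeta=\pm1$. The joint probability of this instance and label $j$ is
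$$\frac{p(1+\delta\tau_i\zeta)}{2d}\quad(j\in A_c),\qquad\frac{p(1-\delta\tau_i\zeta)}{2d}\quad(j\in B_c).$$
Each cell label has prior $p$, and their total mass is at most $1/4$. Put the remaining mass on one instance $x_0$ and the outer labels, independently of $\tau$, so that $p_j\ge\pi_j$.

Let $h_\tau$ predict the more probable block at each $(c,i,\zeta)$. At $x_0$, let it use a vector $v$ on the outer labels that maximizes $\sum_j\Phi(\eta_j(x_0),v_j)$ subject to $\sum_jv_j\le k$. By monotonicity we may take $\sum_jv_j=k$. No classifier has a larger total utility on the outer labels.

On cell labels, $h_\tau$ has the largest possible precision $P^*=(1+\delta)/(2k)$, and it has recall $R^*=(1+\delta)/2$. Put $\varphi=\Phi(P^*,\cdot)$. For any $\hat h$,
$$\Psi(h_\tau)-\Psi(\hat h)\ge\frac1m\sum_{j\text{ in cells}}\big(\varphi(R^*)-\varphi(R_j(\hat h))\big).\tag{11}$$

Define
$$u_i=\frac1{2kM}\sum_{c,\zeta}\zeta\Big(\sum_{j\in A_c}\hat h_j(c,i,\zeta)-\sum_{j\in B_c}\hat h_j(c,i,\zeta)\Big)\in[-1,1].$$
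By the budget constraint, the average recall $\bar R$ of $\hat h$ on cell labels satisfies
$$\bar R\le\frac12+\frac\delta{2d}\sum_i\tau_iu_i\le R^*.$$

Draw $\tau$ uniformly. Flipping $\tau_i$ affects instances of total mass $q=2kMp/d\le mp/(4d)$. The Hellinger affinity of one example is then $1-q(1-\sqrt{1-\delta^2})\ge1-q\delta^2$. So the total variation distance between the two laws of the sample satisfies
$$1-\mathrm{TV}\ge\tfrac12(1-q\delta^2)^{2n}\ge\tfrac12e^{-npm\delta^2/d}.$$
Since $\mathbb E\tau_iu_i\le\mathrm{TV}$, we obtain
$$\mathbb E[R^*-\bar R]\ge\frac\delta4e^{-npm\delta^2/d}.\tag{12}$$

For a regular measure, take $\delta=1$, so that $R^*=1$, and put $a=e^{-K}/4$. By (12), a uniformly chosen cell label has $R_j\le1-a/2$ with probability at least $a/2$. As $\varphi$ is strictly increasing, (11) gives the first claim.

For a Tversky measure, take $\delta=\min\{1,\sqrt{d/(npm)}\}$. By (10) and Jensen's inequality, the right side of (11) is at least $c(R^*-\bar R)$. Now apply (12). ∎

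At least half of the labels have $\pi_j\le1/m$. The lemma therefore also shows that $\mathcal R_n\ge0$ for every profile when $m$ is large.

### C.2 Matching moments

**Lemma C.2.** *For every integer $L\ge1$ and $B\ge4$, there is a signed measure $\sigma$ on $[1,B]$ that annihilates all polynomials of degree at most $L$ and satisfies*
$$\int u\,d|\sigma|=1,\qquad b:=\int u^{-1}d\sigma\ge e^{-10-4L/\sqrt B}.$$

*Proof.* Let $b$ be the uniform distance on $[1,B]$ from $u^{-2}$ to the space $\{f(u)/u:\deg f\le L\}$. The Hahn–Banach and Riesz theorems give a signed measure of norm one that annihilates this space and integrates $u^{-2}$ to $b$. Dividing it by $u$ gives $\sigma$.

It remains to bound $b$. A best approximation $f$ satisfies $|1-uf(u)|\le bu^2$ on $[1,B]$. Put $r=\lceil\sqrt B\rceil$ and
$$J(u)=\frac{B\,(1-T_r(1-2u/B))}{2r^2u}.$$
This is a polynomial of degree $r-1$ with $J(0)=1$ and $|J(u)|\le1/u$ on $[1,B]$. Hence $(1-uf)J^2$ equals one at zero, is bounded by $b$ on $[1,B]$, and has degree $D\le L+1+2\sqrt B$. The extremal growth property of Chebyshev polynomials gives
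$$1\le b\,T_D\Big(\frac{B+1}{B-1}\Big)\le b\Big(\frac{\sqrt B+1}{\sqrt B-1}\Big)^D\le b\,e^{4D/\sqrt B}\le b\,e^{10+4L/\sqrt B}.\qquad∎$$

### C.3 The cost of unknown priors

**Lemma C.3.** *Let $\bar\ell=\log(e+m/d)$ and $\lambda=\max\{np,1/\bar\ell\}$. For a regular measure and every $K$, there is $c_K>0$ such that $\lambda\bar\ell\le K$ implies $\mathcal R_n\ge c_K-o(1)$ as $m\to\infty$. For a Tversky measure,*
$$\mathcal R_n\ge\exp\Big(-C\big(\lambda+\sqrt{\lambda\bar\ell}\,\big)\Big)-\frac{C\log^2m}m.$$

*Proof.* **Step 1: parameters.** Put
$$M_0=\Big\lfloor\frac{\gamma m}{21k}\Big\rfloor,\qquad d'=\min\{d,M_0\},\qquad G=\lfloor M_0/d'\rfloor .$$
We use $d'$ groups of $G$ cells. Then $M=d'G\ge M_0/2$ and $\log G\le\bar\ell$. Set
$$\lambda'=24k\lambda,\qquad L=\lceil2\bar\ell+24+1000\lambda'\rceil,\qquad B=\frac L{2e^2\lambda'}.$$
Since $\lambda\bar\ell\ge1$, we have $64\le B\le C\bar\ell^2$. Take $\sigma$ and $b\le1$ from Lemma C.2. Then $b\ge e^{-10-L/2}$, and
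$$Ge^{-L}\le b/4,\qquad b\ge\exp\Big(-C\big(\lambda+\sqrt{\lambda\bar\ell}\,\big)\Big).\tag{13}$$
Put $\delta=b/(4+4\sqrt{2\lambda'})$. A parameter $t\in(0,1/4]$ will be chosen at the end.

Let $\nu$ be the probability measure obtained from $|\sigma|$ by placing the missing mass at $1$. Its mean is at most $2$, and $\nu\pm\sigma$ are probability measures.

**Step 2: the distribution.** Draw a uniform sign for each group, and let $\tau_c$ be the sign of the group of cell $c$. Given the signs, draw independently for each cell a uniform sign $\xi_c$, and then $U_c\sim\nu+\tau_c\xi_c\sigma$. The variables $U_c$ are i.i.d. with law $\nu$. Put
$$W_j=U_c(1-\delta\xi_c)\quad(j\in A_c),\qquad W_j=U_c(1+\delta\xi_c)\quad(j\in B_c).$$
Thus $1/2\le W_j\le2B$.

Fix an outer label $j_0$. Define a finite measure $\mathbb Q$ on instance–label pairs as follows.

- Each cell has a shared instance $x_c$, at which each of its $2k$ labels has mass $8pt$.
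- Each block has a private instance. There each of its labels has mass $4pW_j$, and $j_0$ has mass $4kpW_j$.
- At a further instance $x_0$, each cell label has mass $4pW_j$. The outer labels have fixed masses there, each at least $4\pi_j$, with sum $2$.

The data distribution is $\mathbb Q$ normalized. The total mass of $\mathbb Q$ lies between $2$ and $2+28kp\sum_cU_c$. By Chebyshev's inequality, $\sum_cU_c\le3M$ except with probability $2B/M$. On this event the total mass is at most $4$, and the distribution belongs to $\mathcal P(\pi)$.

Let $h_\tau$ predict $A_c$ at $x_c$ if $\tau_c=1$, and $B_c$ otherwise. It predicts each block at its private instance, and $k$ fixed outer labels at $x_0$. These $2^{d'}$ classifiers form $\mathcal H$.

**Step 3: linearizing the utility.** A cell label has $\eta_j=1/(2k)$ at its shared and private instances. For large $m$, it has $\eta_j(x_0)\le4pB\le1/(2k)$. Its precision is therefore at most $1/(2k)$, with equality for $h_\tau$. Its recall under any $h$ is at most $\rho_j(h)+h_j(x_0)$, with equality for $h_\tau$, where
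$$\rho_j(h)=\frac12+\frac{t\,(h_j(x_c)-1/2)}{W_j+t}.$$
An outer label other than $j_0$ has recall $h_j(x_0)$.

Put $\varphi=\Phi(1/(2k),\cdot)$. Let $\omega$ be a concave modulus of continuity of $\Phi$ in its second argument, uniform in the first. Since $\sum_jh_j(x_0)=k$, Jensen's inequality gives
$$\Psi(h_\tau)-\Psi(h)\ge\frac1m\sum_{j\text{ in cells}}\big(\varphi(\rho_j(h_\tau))-\varphi(\rho_j(h))\big)-\omega(k/m)-\frac1m.$$

Differentiability at $1/2$ and $W_j\ge1/2$ imply
$$\Big|\varphi(\rho_j(h))-\varphi(\tfrac12)-\varphi'(\tfrac12)\frac{t\,(h_j(x_c)-1/2)}{W_j}\Big|\le t\,r(t),$$
where $r$ depends only on $\varphi$ and $r(t)\to0$ as $t\to0$. For Tversky measures, (10) gives $r(t)\le Ct$ and $\omega(u)\le u/\beta$.

Let
$$v_c=\frac1k\Big(\sum_{j\in A_c}h_j(x_c)-\sum_{j\in B_c}h_j(x_c)\Big)\in[-1,1].$$
The budget constraint gives
$$\sum_{j\in A_c\cup B_c}\frac{h_j(x_c)}{W_j}\le\frac{k(1+\delta\xi_cv_c)}{(1-\delta^2)U_c},$$
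with equality and $v_c=\tau_c$ for $h_\tau$. Altogether, for every classifier $h$,
$$\Psi(h_\tau)-\Psi(h)\ge\frac{kt}m\sum_c\Big[\frac{\varphi'(1/2)\,\delta}{1-\delta^2}\cdot\frac{\xi_c(\tau_c-v_c)}{U_c}-4r(t)\Big]-\omega(k/m)-\frac1m.\tag{14}$$

**Step 4: what the learner can infer.** Generate a Poisson process with intensity $(\lambda/p)\mathbb Q$, and run the learner on $n$ of its points, chosen and ordered at random. The expected number of points is at least $2\lambda/p\ge2n$. There are too few with probability at most $e^{-\lambda/(4p)}\le C/m$, and in that case we return any fixed classifier. From now on $v_c$ refers to the returned classifier.

Consider the examples of cell $c$ whose intensities depend on $(U_c,\xi_c)$. Within each block they are divided among instance–label pairs in fixed proportions, so the two block totals are sufficient statistics. Given $(U_c,\xi_c)=(u,\xi)$, these totals are independent Poisson variables with means $\lambda'u(1\mp\delta\xi)/2$. Call their law $K_{u,\xi}$. Under $K_{u,\xi}$ their sum is $\mathrm{Poi}(\lambda'u)$, and the split given the sum does not depend on $u$.

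The Hellinger affinity of $K_{u,+}$ and $K_{u,-}$ is $\exp(-\lambda'u(1-\sqrt{1-\delta^2}))\ge e^{-\lambda'u\delta^2}$. Therefore
$$\mathrm{TV}(K_{u,+},K_{u,-})\le\delta\sqrt{2\lambda'u}.\tag{15}$$

The laws of one cell's totals given $\tau_c=1$ and $\tau_c=-1$ differ by $\sum_\xi\xi\int K_{u,\xi}\,d\sigma(u)$. Their total variation distance is thus at most
$$\sum_{i\ge0}\Big|\int e^{-\lambda'u}\frac{(\lambda'u)^i}{i!}\,d\sigma(u)\Big|\le\sum_{q>L}\frac{(2\lambda'B)^q}{q!}\le\sum_{q>L}e^{-q}\le e^{-L}.\tag{16}$$
Here we expanded the exponential, dropped the terms of total degree at most $L$, and used $q!\ge(q/e)^q$.

Let $f(\tau,u,\xi)=\mathbb E[v_c\mid\tau_c=\tau,U_c=u,\xi_c=\xi]$. Then
$$\mathbb E\frac{\xi_cv_c}{U_c}=\frac14\sum_\tau\int\frac{f(\tau,u,+)-f(\tau,u,-)}u\,d\nu+\frac14\sum_\xi\int\frac{f(+,u,\xi)-f(-,u,\xi)}u\,d\sigma.$$
Changing $\xi$ affects only the data of cell $c$. By (15), the first term is at most $\delta\sqrt{2\lambda'}\le b/4$. Changing $\tau$ with $(u,\xi)$ fixed affects only the other cells of the group. By (16) and (13), the second term is at most $Ge^{-L}\le b/4$.

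On the other hand, $\mathbb E[\xi_c\tau_c/U_c]=\int u^{-1}d\sigma=b$. Hence
$$\mathbb E\big[\xi_c(\tau_c-v_c)/U_c\big]\ge b/2.$$

**Step 5: conclusion.** Choose $t$ with $4r(t)\le\varphi'(1/2)\delta b/4$. Take expectations in (14) and subtract the probabilities of the exceptional events in Steps 2 and 4. This gives
$$\mathcal R_n\ge c\,t\,\delta b-\omega(k/m)-\frac{C\log^2m}m.$$
If $\lambda\bar\ell\le K$, then $b$ and $\delta$ are bounded below by positive constants depending on $K$, and $t$ can be taken to be such a constant. This proves the first claim.

For a Tversky measure, take $t=c\delta b$. The leading term is then at least $cb^4/(1+\lambda)$, and (13) proves the second claim. ∎

*Remark.* Let $\hat\eta_j$ equal $1/(2k)$ at the shared and private instances of each cell label $j$, and at $x_0$ for the $k$ fixed outer labels. Let it be zero elsewhere. Then every $h_\tau$ equals $\mathrm{top}_k(a\odot\hat\eta)$ for some $a\in\{1,2\}^m$.

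## D Proofs of the main theorems

### D.1 Proof of Theorem 4.1

*Sufficiency.* Half of the labels have $\pi_j\le1/m$, so (2) implies $n\ell/m\to\infty$ and hence $n\to\infty$. Condition (2) is unchanged when $n$ is multiplied by a constant. We may therefore use a Poisson sample. Passing to subsequences, we may assume that $m/d$ either tends to infinity or is bounded.

In the first case, Theorem 5.2 has $L/\ell\to1/6$, and its bound tends to zero.

In the second case, $\ell$ is bounded and $\ell d/m\le1$. Choose $K\to\infty$ slowly enough that all but $o(m)$ labels have $n\pi_j\ge K/\ell$. Let $J_j$ be the Jaccard index of label $j$, and let $\hat J_j,\hat R_j$ be the ordinary empirical values. These are scores (4) with plain weights. Applying (8) and Lemma A.1 to the absolute errors gives
$$\mathbb E\max_h\frac1m\sum_j\big(|\hat J_j-J_j|+|\hat R_j-R_j|\big)\le o(1)+C\sqrt{\frac{\ell\,(1+d/m)}K}\to0.\tag{17}$$
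For $R>0$ we have $P=JR/(R-J+JR)$. Since $\Phi(\cdot,0)=0$, the measure is a continuous function of $(J,R)$ on the compact triangle $0\le J\le R\le1$. Thus (17) implies uniform convergence of the empirical metric, and its maximizer has vanishing expected regret.

*Necessity.* Suppose that the average in (2) is at least $2\gamma$ along a subsequence, for some $\gamma\in(0,1/3]$. Then at least $\gamma m$ labels have $n\pi_j\ell\le K:=\log(1/\gamma)$. The assumptions of Appendix C hold with $p=\min\{K/(n\ell),1/m\}$.

If $d\ge m$, then $\ell\ge m/(2d)$, so $npm/d\le2K$ and Lemma C.1 applies. If $d<m$, then $\bar\ell\le2\ell$, so $\lambda\bar\ell\le2K$ and Lemma C.3 applies. In both cases $\mathcal R_n$ stays bounded away from zero. ∎

### D.2 Proof of Theorem 4.2

Write $\Lambda=\log(1/\varepsilon)$.

*Upper bound.* Let $C_0$ be a large constant. If $\ell\le C_0\Lambda$, use the plain weights in Theorem 5.3 with $\lambda=C(\Lambda+d/(m\varepsilon^2))$. The expected regret is at most $\varepsilon/2$.

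If $\ell>C_0\Lambda$, put $L=\lfloor\frac18\log\frac m{\kappa d}\rfloor$, so that $L\ge\ell/10\ge2\Lambda$. Use the Chebyshev weights with $\lambda=4\Lambda^2/L\le L$. Since $\log7<2$, the expected regret is at most
$$4\varepsilon^2+4(\kappa d/m)^{1/4}\le\varepsilon/2.$$

In both cases the required rate $\lambda/(\beta p)$ is at most a constant times the expression in (3). That expression is at least $\varepsilon^{-2}$, because $mp\le1$. Passing to a sample of fixed size therefore costs at most another $\varepsilon/2$.

*Lower bound.* Suppose $\mathcal R_n\le\varepsilon$. Apply Appendix C with $\gamma=1/2$ and with $p'=\min\{Kp,1/m\}$ in place of $p$. Lemma C.1 gives
$$np'\ge\frac{cd}{m\varepsilon^2}.$$
If $\varepsilon<m^{-0.9}$, then $d/(m\varepsilon^2)\ge\varepsilon^{-8/9}\ge\Lambda$, and this already proves the lower bound in (3).

Otherwise the error term in Lemma C.3 is at most $\varepsilon$, so $\lambda+\sqrt{\lambda\bar\ell}\ge c\Lambda$. For small $\varepsilon_0$ this excludes $\lambda=1/\bar\ell$. Hence
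$$np'=\lambda\ge c\min\{\Lambda,\Lambda^2/\bar\ell\}\ge\frac{c'\Lambda^2}{\Lambda+\ell}.$$
The two bounds and $p'\le Kp$ complete the proof. ∎

## E Consistency of debiased Frank–Wolfe

*Proof of Theorem 5.4.* Bernstein polynomials preserve concavity and converge uniformly. Choose one, $\tilde\varphi$, within $\varepsilon/4$ of $\varphi$. Let $\tilde\Psi$ be its macro-average, put $\Gamma=\max_{[0,1]}|\tilde\varphi''|$, and define
$$G(f,h)=\frac1m\sum_j\tilde\varphi'(R_j(f))\,R_j(h).$$
Choose $T\ge1$ with $2\Gamma/(T+2)\le\varepsilon/2$.

Let $E$ be the maximum of $|\hat G(f,h)-G(f,h)|$ over $h\in\mathcal H$ and all possible iterates $f$. The step sizes are fixed, so there are $2^{O(d)}$ such pairs. We first show that $\mathbb EE\to0$.

Use the plain weights if $\ell<8D$. Otherwise use the Chebyshev weights with $L=\lfloor\ell/(8D)\rfloor$ and $\lambda=K/L$, provided $L\ge K$, and again the plain weights if $L<K$. Here $K\ge1$ tends to infinity slowly enough that all but $o(m)$ labels have $n\pi_j\ell\ge K^3$.

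*Plain weights.* In this case $\ell=O(K)$. All estimates lie in $[0,1]$ and are linear in the classifier. Hence
$$E\le C\sum_i\max_{h\in\mathcal H}\frac1m\sum_j|\hat R_j^i(h)-R_j(h)|.$$
As in (17), the expectation is at most $o(1)+C\sqrt{(\ell+1)/K^3}$, which tends to zero.

*Chebyshev weights.* In this case $\ell\to\infty$. The folds are independent Poisson samples of rate $n/D$, and $\mathbb E\hat R_j^i(f)=R_j(f)\,\mathbb Ew(S)$. All but $o(m)$ labels have $np_j/D\ge\lambda$, and for these (9) gives $|\mathbb Ew(S)-1|\le2e^{-\sqrt K}$. For the others $\mathbb Ew(S)\in[0,1]$, since $0<Q\le1$ on $[0,\lambda]$. By independence of the folds, the bias of $\hat G$ tends to zero uniformly.

The $j$-th summand of $\hat G$ is bounded by $C7^{LD}\le Ce^{\ell/4}$, and it depends only on the positive examples of label $j$. The subsamples belonging to distinct label vectors are independent, so the summands form a read-$s$ family. Lemma A.1 bounds the expected maximal deviation by $Ce^{\ell/4}\sqrt{d/m}\to0$.

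It remains to apply the standard Frank–Wolfe argument (Jaggi, 2013). Let $\Delta_t$ be the $\tilde\Psi$-regret of $f^t$ relative to the convex hull, and let $\gamma_t=2/(t+2)$. By concavity,
$$\max_{h\in\mathcal H}G(f^t,h)-G(f^t,f^t)\ge\Delta_t.$$
The oracle's answer is within $2E$ of this maximum. Taylor's formula then gives
$$\Delta_{t+1}-2E\le(1-\gamma_t)(\Delta_t-2E)+\Gamma\gamma_t^2/2.$$
By induction, $\Delta_T\le2E+2\Gamma/(T+2)$. Replacing $\tilde\varphi$ by $\varphi$ adds at most $\varepsilon/2$. ∎

## F Remaining proofs

*Proof of Proposition 4.3.* Write $m=2M+1$ and $p=1/(201m)$. There are $M$ light labels of prior $p$, $M$ heavy labels of prior $200p$, and one filler label with the remaining mass.

Each light or heavy label has a private instance at which it is certain. This instance carries a fraction $r$ of its prior, where $r=1/2$ for light labels and $r=1/2-1/(400\lambda)$ for heavy labels. All other mass lies on one further instance. Classifier $h_1$ predicts the light labels at their private instances and the filler elsewhere. Classifier $h_2$ does the same for the heavy labels.

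The filler contributes at most $1/m$ to the metric. Any other predicted label has $F_1=f(r)$, where $f(r)=2r/(1+r)$. On $[0,1]$ we have $1/2\le f'\le2$ and $-4\le f''\le-1/2$. Thus
$$\Psi(h_1)-\Psi(h_2)\ge\frac1{1600\lambda}-o(1).$$

If such a label has $S$ positive examples, its empirical $F_1$ is $f(A/S)$ with $A\sim\mathrm{Bin}(S,r)$. For $r\in[1/4,1/2]$, Taylor's formula gives
$$\frac1{25(S+1)}\le f(r)-\mathbb E[f(A/S)\mid S]\le\frac1{S+1},$$
and the case $S=0$ is immediate. For a light label, $\mathbb E\frac1{S+1}\ge\frac1{1+\lambda}\ge\frac1{2\lambda}$. For a heavy label, $\mathbb E\frac1{S+1}\le\frac1{200\lambda}$.

The expected empirical scores are therefore at most $f(1/2)-1/(50\lambda)$ for light labels and at least $f(1/2)-1/(100\lambda)$ for heavy labels. Replacing one example changes the empirical macro-$F_1$ by at most $4/m$, so its variance is $O(n/m^2)\to0$. Hence $h_2$ is selected with probability tending to one. ∎

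*Proof of Corollary 6.1.* Condition on the training set. The counts $n_j$ sum to at most $sm^{2-c}$, so they take $r=O(m^{1-c/2})$ distinct values. The predictions on $q$ instances are determined by the signs of at most $qm^2$ linear forms in $2r$ parameters. Counting the faces of the corresponding hyperplane arrangement gives $\Pi(q)\le(2qm^2+1)^{2r}$.

Lemma A.2 with $V=e^{3L/2}=m^{c/8}$ bounds the expected uniform deviation by $O(m^{-c/8}\sqrt{\log m})$. Lemma 5.1 bounds the bias by $m^{-1}\sum_jb_\psi(Lnp_j)$. Both tend to zero. ∎
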